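\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\par\emph{Proof}. }{\hfill$\square$\par\medskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}

\title{Worst-Case Gain Thresholds for Mean Square Consensus on Directed Networks with Multiplicative Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ continuous-time integrators that run the linear consensus protocol with a constant gain $a$. The measurement noises are independent, proportional to the relative states, and of level at most $\sigma$. On every fixed weighted digraph with a spanning tree, exponential mean square consensus and strong consensus are proved for $0<a\sigma^2<\Theta(\pi)$. Here $\Theta(\pi)$ is the root of an explicit scalar equation involving only the invariant probability vector $\pi$ of the digraph. For each positive $\pi$, no larger constant guarantees mean square consensus on all such digraphs with that $\pi$. The best constant depending only on $N$ is the smallest root $\theta_N>1$ of $(\theta/2)^N=\theta-1$, and $\theta_N-1\sim2^{-N}$. If only unweighted digraphs are allowed, the logarithm of the worst-case margin above $1$ is of exact order $-\sqrt{N\log N}$. The bound $\Theta(\pi)$ remains valid for uniformly jointly connected switching digraphs that share a positive $\pi$.
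\end{abstract}

\section{Introduction}

A group of agents reaches consensus when local exchanges of information drive all their states to one value. For first-order agents with exact measurements, the linear protocol does this with any positive gain, provided that the network contains a spanning tree \cite{OM,RB}. Measurement noises restrict the gain. Additive noises call for a gain that decreases in time \cite{HM,LZ}. Noises proportional to the relative states fade as the agents approach each other, so a constant gain can be used. The question is then how large it may be.

Ni and Li \cite{NL} studied this multiplicative model on unweighted digraphs. For a fixed digraph with a spanning tree, their Theorem 3.1 gives exponential mean square consensus for $0<a<\bar a$, where $\bar a$ is computed from a Lyapunov equation. For equal noise intensities $\sigma$, this bound is at most $6/((N-1)\sigma^2)$; see Remark \ref{rem}. For jointly connected switching digraphs that are all balanced, their Theorem 4.1 gives the condition
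\begin{equation}\label{bal}
0<a\sigma^2<\frac{N}{N-1}.
\end{equation}
Li, Wu and Zhang \cite[Corollary 4.1]{LWZ} proved that, for equal intensities, (\ref{bal}) is necessary and sufficient for mean square consensus on every connected undirected graph. Later works treat discrete time \cite{LLX}, simultaneous additive and multiplicative noises \cite{ZLZ1}, delays \cite{ZLZ2}, random graphs \cite{LW} and signed matrix weights \cite{NW}. To our knowledge, the constant that replaces $N/(N-1)$ on unbalanced fixed digraphs has not been determined. Example 5.1 shows that (\ref{bal}) is already insufficient on an unweighted digraph with three nodes.

In this paper, we determine this constant for weighted digraphs, and the order of its exponent for unweighted ones. The noise level $\sigma$ of a weighted digraph is defined in (\ref{level}). Theorem \ref{main} gives an explicit $\Theta(\pi)>1$ such that $0<a\sigma^2<\Theta(\pi)$ suffices on every fixed digraph with a spanning tree and invariant vector $\pi$. For uniform $\pi$, this is (\ref{bal}). Theorem \ref{sharp} shows that, over weighted digraphs, $\Theta(\pi)$ is the exact worst-case mean square threshold for each positive $\pi$. The exact worst case over all $\pi$ is $\theta_N$, where
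\[
\theta_2=2,\qquad \theta_3=\sqrt5-1,\qquad \theta_4\approx1.087,\qquad \theta_N=1+(1+o(1))2^{-N}.
\]
For the unweighted digraphs of \cite{NL}, Theorem \ref{unw} places the worst-case threshold between $1+e^{-C\sqrt{N\log N}}$ and $1+e^{-c\sqrt{N\log N}}$ for large $N$. Theorem \ref{switch} extends the bound $\Theta(\pi)$ to uniformly jointly connected switching digraphs with a common positive invariant vector.

Our method is to write the second moment equation as a positive system on the cuts of the network. A Lyapunov inequality then has to be checked only on states with two values. At $a\sigma^2=1$ the system on cuts is the voter model, and the passage from pairs to cuts is its classical duality with coalescing random walks \cite[Chapter V]{Lig}. Spectral radius tests for mean square stability, such as Lemma \ref{crit}, are also standard \cite{Damm}. The proof of Theorem \ref{unw}(i) borrows from the voter model literature the idea of a concave potential of the conserved mass \cite{BGKM}. The main new ingredients are the function of Lemma \ref{key}, which proves both sufficiency and sharpness, and the two constructions in the proof of Theorem \ref{unw}.

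Section 2 describes the model. Sections 3 and 4 treat fixed and switching topologies. Section 5 contains two examples, and Section 6 concludes the paper.

\section{Problem formulation}

Let $\cN=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ has the scalar dynamics $\dot x_i=u_i$, and $x(0)$ is deterministic. The topology $G(t)$ is given by deterministic, bounded, measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$. When $a_{ij}>0$, agent $i$ measures agent $j$, and we draw an \emph{arc} $i\to j$. Arcs thus point against the flow of information. A digraph contains a spanning tree if some node, called a root, can be reached along arcs from every node. It is \emph{unweighted} if all $a_{ij}\in\{0,1\}$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

As in \cite{NL}, the measurements and the protocol are
\begin{equation}\label{prot}
y_{ij}=x_j+\sigma_{ij}|x_j-x_i|\xi_{ij},\qquad u_i=a\sum_ja_{ij}(y_{ij}-x_i),
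\end{equation}
where $a>0$ and the $\xi_{ij}$ are independent standard white noises. The closed loop is the It\^o equation
\begin{equation}\label{sde}
dx_i=a\sum_ja_{ij}(x_j-x_i)\,dt+a\sum_ja_{ij}\sigma_{ij}|x_j-x_i|\,dW_{ij},
\end{equation}
with independent Brownian motions $W_{ij}$. Its coefficients are globally Lipschitz, so it has a unique solution, with finite moments. Throughout, the \emph{noise level} $\sigma>0$ satisfies
\begin{equation}\label{level}
a_{ij}\sigma_{ij}^2\le\sigma^2\qquad\text{for all } i,j \text{ and all times}.
\end{equation}
The noises are called \emph{homogeneous} if equality holds on every arc. For unweighted digraphs, (\ref{level}) says that $\sigma_{ij}\le\sigma$ on the arcs. With homogeneous noises, an integer weight $a_{ij}$ amounts to adding up $a_{ij}$ independent measurements of intensity $\sigma$.

\begin{definition}
Mean square (strong, respectively) consensus is achieved if, for every $x(0)$, all $x_i(t)$ converge in mean square (almost surely, respectively) to a common random variable $x^*$. Exponential consensus with rate $\gamma>0$ is achieved if both hold and $E|x_i(t)-x^*|^2=O(e^{-\gamma t})$.
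\end{definition}

Put $D_{ij}(t)=E|x_i(t)-x_j(t)|^2$. We regard symmetric arrays with zero diagonal as vectors indexed by the pairs $\{i,j\}$, and read inequalities entrywise. Define $\cM_\ep=\cM_0+\ep\cB$, where for $i\ne j$
\[
(\cM_0D)_{ij}=\sum_ka_{ik}(D_{kj}-D_{ij})+\sum_ka_{jk}(D_{ik}-D_{ij}),\qquad
(\cB D)_{ij}=\sum_ka_{ik}D_{ik}+\sum_ka_{jk}D_{jk}.
\]
It\^o's formula and the identity $2(x_i-x_j)(x_k-x_i)=(x_k-x_j)^2-(x_i-x_j)^2-(x_i-x_k)^2$ give
\begin{equation}\label{mom}
\dot D\le a\cM_\ep D\quad\text{a.e.},\qquad\text{whenever } a\sigma^2\le1+\ep.
\end{equation}
Equality holds if the noises are homogeneous and $a\sigma^2=1+\ep$. We always take $\ep\ge0$. Then $\cM_\ep$ is Metzler, that is, its off-diagonal entries are nonnegative. Hence $D(t)\le\hat D(t)$ for every solution of $\dot{\hat D}=a\cM_\ep\hat D$ with $\hat D(0)\ge D(0)$.

\section{Networks with Fixed Topology}

In this section $G(t)\equiv G$, and we make the following assumption.

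\medskip
(\textbf{A1}). $G$ contains a spanning tree.
\medskip

Under (A1) there is a unique probability row vector $\pi$ with $\pi L=0$. It is positive exactly when $G$ is strongly connected. By a \emph{walk} we mean the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$.

The first lemma is a familiar one (compare \cite{ZLZ2}). It does not use (A1), and it also holds for time-varying weights.

\begin{lemma}\label{conv}
If $D(t)=O(e^{-\gamma t})$ for every $x(0)$, with $\gamma>0$, then exponential consensus with rate $\gamma$ is achieved. If a probability vector $\pi$ satisfies $\pi L(t)\equiv0$, then also $Ex^*=\pi x(0)$.
\end{lemma}

\begin{proof}
The drift and diffusion coefficients in (\ref{sde}) have $L^2$ norms $O(e^{-\gamma t/2})$. So the drift integral converges absolutely, almost surely and in $L^2$, and the stochastic integral is an $L^2$-bounded martingale. Both tails from time $t$ have second moments $O(e^{-\gamma t})$. The limits of the $x_i$ coincide because $D(t)\to0$. If $\pi L(t)\equiv0$, then $\pi x(t)$ is a martingale, which gives the last claim.
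\end{proof}

The matrix $\cM_0$ is the generator of an unordered pair of independent walks, killed when they meet. Both walks can reach a root, so $\cM_0$ is Hurwitz. The entries of $-\cM_0^{-1}$ are the expected occupation times of the killed pair. Define
\[
K=-\cM_0^{-1}\cB\ge0,\qquad \theta^*(G)=1+\frac1{\rho(K)},
\]
where $\rho$ is the spectral radius. A nonnegative matrix has spectral radius at least as large as each diagonal entry. For an arc $o\to v$, the diagonal entry of $K$ at $\{o,v\}$ gives
\begin{equation}\label{diag}
\rho(K)\ge a_{ov}H(o,v)>0.
\end{equation}
Here $H(o,v)$ is the expected time during which one of two independent walks, started at $o$ and $v$, is at $o$ before they meet. Note that $\theta^*$ is a continuous function of the weights on the set where (A1) holds.

\begin{lemma}\label{crit}
Under (A1), $\cM_\ep$ is Hurwitz if and only if $1+\ep<\theta^*(G)$. If $0<a\sigma^2<\theta^*(G)$, exponential consensus is achieved. If the noises are homogeneous and $a\sigma^2\ge\theta^*(G)$, mean square consensus fails.
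\end{lemma}

\begin{proof}
If $M$ is Metzler and Hurwitz and $B\ge0$, then $M+B$ is Hurwitz if and only if $\rho(-M^{-1}B)<1$. This is the regular splitting theorem \cite[Chapters 6 and 7]{BP}, and it gives the first claim. The second follows from (\ref{mom}) with $\ep=\max\{a\sigma^2-1,0\}$ and Lemma \ref{conv}.

For $S\subseteq\cN$, let $\Delta_S$ be the array with entries $\Delta_S(i,j)=(1_S(i)-1_S(j))^2$. It equals $D(0)$ when $x(0)=1_S$. These arrays span the whole space, since $\Delta_{\{i\}}+\Delta_{\{j\}}-\Delta_{\{i,j\}}$ is twice the unit vector at $\{i,j\}$. So, when (\ref{mom}) is an equality, mean square consensus forces $\cM_\ep$ to be Hurwitz.
\end{proof}

We now pass from pairs to cuts. A \emph{cut} is a set $S$ with $\emptyset\ne S\ne\cN$. Functions on cuts are extended by $F(\emptyset)=F(\cN)=0$. Let $S^i=S\triangle\{i\}$ be the set obtained by moving $i$ to the other side, and put
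\[
q_i(S)=\sum_ka_{ik}\Delta_S(i,k),\qquad
\cV_\ep F(S)=\sum_iq_i(S)\big[F(S^i)-F(S)+\ep F(\{i\})\big].
\]
Then $\cV_\ep$ is a Metzler matrix indexed by the cuts, and
\begin{equation}\label{dual}
\cM_\ep\Delta_S=\sum_iq_i(S)\big[\Delta_{S^i}-\Delta_S+\ep\Delta_{\{i\}}\big]=\sum_{S'}(\cV_\ep)_{SS'}\Delta_{S'}.
\end{equation}
To check this at a pair $\{i,j\}$, note that only the summands $i$ and $j$ contribute. Moreover, $\Delta_S(k,j)$ equals $\Delta_S(i,j)$ if $k$ is on the side of $i$, and equals $\Delta_{S^i}(i,j)$ otherwise.

The equation $\pi L1_S=0$ says that the flows across a cut in the two directions agree:
\begin{equation}\label{flow}
c(S):=\sum_{i\in S}\pi_iq_i(S)=\sum_{k\notin S}\pi_kq_k(S).
\end{equation}

\begin{lemma}\label{test}
Assume (A1), and let $F$ be positive on all cuts. If $\cV_\ep F<0$ on all cuts, then $1+\ep<\theta^*(G)$. If $\cV_\ep F\ge0$ on all cuts, then $1+\ep\ge\theta^*(G)$.
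\end{lemma}

\begin{proof}
By (\ref{dual}),
\begin{equation}\label{semi}
e^{t\cM_\ep}\Delta_S=\sum_{S'}(e^{t\cV_\ep})_{SS'}\Delta_{S'}.
\end{equation}
The coefficients are nonnegative. The arrays $\Delta_{S'}$ are nonnegative, nonzero and spanning. Hence $\cM_\ep$ is Hurwitz if and only if $\cV_\ep$ is. In the first case $e^{t\cV_\ep}F\le e^{-\gamma t}F$ for some $\gamma>0$, and in the second $e^{t\cV_\ep}F\ge F$. Now apply Lemma \ref{crit}.
\end{proof}

Next we define the gain bound. Label the agents so that $\pi_1\le\dots\le\pi_N$, and put $\Pi_k=\pi_1+\dots+\pi_k$, $\Pi_0=0$. Let $r_k=\Pi_{k-1}/\pi_k$, with $r_k=0$ if $\pi_k=0$.

\begin{definition}
For $1\le\theta\le2$, let
\begin{equation}\label{g}
g_\pi(\theta)=\prod_{k=1}^N\frac{\theta+(2-\theta)r_k}{2+(2-\theta)r_k}.
\end{equation}
$\Theta(\pi)$ is the smallest root in $(1,2]$ of $g_\pi(\theta)=\theta-1$, and $\theta_N$ is the smallest root in $(1,2]$ of $(\theta/2)^N=\theta-1$.
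\end{definition}

With $\lambda=2-\theta$, the $k$th factor of (\ref{g}) is $1-\lambda/(2+\lambda r_k)$. It is positive, strictly increasing and convex in $\theta$. Thus $g_\pi(\theta)-\theta+1$ is strictly convex, positive at $1$ and zero at $2$. Therefore
\begin{equation}\label{eta}
\eta_\pi(\theta):=\frac{2\theta\,(g_\pi(\theta)-\theta+1)}{2-\theta}
\quad\text{is positive on }[1,\Theta(\pi))\text{ and negative on }(\Theta(\pi),2).
\end{equation}
Each factor is nondecreasing in $r_k$, and $0\le r_k\le k-1$. For $r_k\equiv0$ the product is $(\theta/2)^N$. For $r_k=k-1$, which is the case of uniform $\pi$, it telescopes to $\theta/(\theta+(2-\theta)N)$. It follows that
\begin{equation}\label{range}
\theta_N\le\Theta(\pi)\le\frac N{N-1},
\end{equation}
with equality on the right for uniform $\pi$. In particular $\theta_N-1=(\theta_N/2)^N\le4\cdot2^{-N}$. Hence $\theta_N^N\to1$ and $\theta_N-1\sim2^{-N}$.

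The next lemma is the key step. We write $\pi(S)=\sum_{i\in S}\pi_i$.

\begin{lemma}\label{key}
Let $\pi$ be a probability vector with $0<\pi_1\le\dots\le\pi_N$. Let $1\le\theta<2$, $\ep=\theta-1$ and $\eta=\eta_\pi(\theta)$. There is a positive function $F$ on cuts, depending only on $\pi$ and $\theta$, with the following properties.

(i) Put $h_i(S)=[F(S^i)-F(S)+\ep F(\{i\})]/\pi_i$. If $S$ separates $i$ from $k$, then $h_i(S)+h_k(S)\le-\eta$. Equality holds if $i=1$ and $k$ is the smallest node separated from $1$.

(ii) For every digraph with $\pi L=0$ and every cut $S$, we have $\cV_\ep F(S)\le-\eta\,c(S)$.

(iii) If $\eta>0$, then $F(S)\le\min\{\pi(S),1-\pi(S)\}$.
\end{lemma}

\begin{proof}
Let $\lambda=2-\theta$ and $i\vee j=\max\{i,j\}$. Define
\[
Y_k=\theta\prod_{j>k}\frac{\theta\pi_j+\lambda\Pi_{j-1}}{2\pi_j+\lambda\Pi_{j-1}},\qquad
b_k=\frac{Y_k}{2\pi_k+\lambda\Pi_{k-1}},\qquad
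F(S)=\sum_{i\in S,\;j\notin S}\pi_i\pi_jb_{i\vee j},
\]
and put
\[
s_k=\frac{F(\{k\})}{\pi_k}=\Pi_{k-1}b_k+\sum_{j>k}\pi_jb_j.
\]
Both $b_k$ and $s_k$ are nonincreasing in $k$, because
\[
\frac{b_k}{b_{k+1}}=\frac{\theta\pi_{k+1}+\lambda\Pi_k}{\theta\pi_k+\lambda\Pi_k}\ge1,\qquad
s_k-s_{k+1}=\Pi_{k-1}(b_k-b_{k+1})+(\pi_{k+1}-\pi_k)b_{k+1}\ge0.
\]
We have $Y_j-Y_{j-1}=\lambda\pi_jb_j$, $Y_N=\theta$ and $Y_1=2g_\pi(\theta)$. So $\lambda\sum_{j>k}\pi_jb_j=\theta-Y_k$, which gives
\begin{equation}\label{ids}
\lambda s_k+2\pi_kb_k=\theta,\qquad
\theta(1-s_1)=\theta\Big(1-\frac{\theta-2g_\pi(\theta)}{\lambda}\Big)=\eta.
\end{equation}

(i) Let $\chi_j=1$ for $j\in S$ and $\chi_j=-1$ otherwise. Then $h_i(S)=\chi_i\sum_{j\ne i}\chi_j\pi_jb_{i\vee j}+\ep s_i$. Suppose that $i<k$ and $\chi_i=-\chi_k$. In $h_i+h_k$ the terms with $j>k$ cancel, and we obtain
\begin{align*}
h_i(S)+h_k(S)
&=-(\pi_i+\pi_k)b_k+\sum_{j<k,\;j\ne i}\chi_i\chi_j\pi_j(b_{i\vee j}-b_k)+\ep(s_i+s_k)\\
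&\le-\Pi_kb_k+\sum_{j<k,\;j\ne i}\pi_jb_{i\vee j}+\ep(s_i+s_k)\\
&=s_i-s_k-2\pi_kb_k+\ep(s_i+s_k)\\
&=\theta(s_i-1)\le\theta(s_1-1)=-\eta.
\end{align*}
The first inequality uses $b_{i\vee j}\ge b_k$, and the last line uses (\ref{ids}). Both inequalities are equalities if $i=1$ and $\chi_1=\dots=\chi_{k-1}$.

(ii) By (\ref{flow}) and (i),
\[
\cV_\ep F(S)=\sum_i\pi_iq_i(S)h_i(S)\le c(S)\Big(\max_{i\in S}h_i(S)+\max_{k\notin S}h_k(S)\Big)\le-\eta\,c(S).
\]

(iii) If $\eta>0$, then $s_i\le s_1<1$. Hence $F(S)\le\sum_{i\in S}F(\{i\})\le\pi(S)$. Finally, $F(S)=F(\cN\setminus S)$.
\end{proof}

\begin{theorem}\label{main}
Under (A1), $\theta^*(G)\ge\Theta(\pi)\ge\theta_N$. Consequently, if $0<a\sigma^2<\Theta(\pi)$, protocol (\ref{prot}) achieves exponential consensus, and $Ex^*=\pi x(0)$. If in addition $G$ is strongly connected, one may take the rate
\[
\gamma=a\,\eta_\pi\big(\max\{1,a\sigma^2\}\big)\,\varphi,\qquad
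\varphi=\min_{S}\frac{c(S)}{\min\{\pi(S),1-\pi(S)\}},
\]
where the minimum is over all cuts.
\end{theorem}

\begin{proof}
Let $1\le\theta<\Theta(\pi)$ and $\ep=\theta-1$, so that $\eta_\pi(\theta)>0$. If $G$ is strongly connected, then $\pi>0$ and $\varphi>0$. Lemma \ref{key} gives $\cV_\ep F\le-\eta_\pi(\theta)\varphi F$, so $\theta<\theta^*(G)$ by Lemma \ref{test}. Taking $\theta=\max\{1,a\sigma^2\}$, we get $e^{at\cV_\ep}F\le e^{-\gamma t}F$. By (\ref{semi}) and (\ref{mom}), $D(t)=O(e^{-\gamma t})$.

In general, let $G^\delta$ be obtained by adding $\delta>0$ to every $a_{ij}$ with $i\ne j$. It is strongly connected. Its invariant vector $\pi^\delta$ tends to $\pi$ as $\delta\to0$, by uniqueness of $\pi$, and the sorted entries converge too. Thus $r_k^\delta\to r_k$ if $\pi_k>0$, while $r_k^\delta\ge0=r_k$ if $\pi_k=0$. Therefore
\[
\liminf_{\delta\to0}g_{\pi^\delta}(\theta)\ge g_\pi(\theta)>\theta-1.
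\]
By (\ref{eta}) and the first case, $\theta<\theta^*(G^\delta)$ for small $\delta$. Continuity gives $\theta\le\theta^*(G)$, and hence $\Theta(\pi)\le\theta^*(G)$. Lemmas \ref{conv} and \ref{crit} and (\ref{range}) give the remaining claims.
\end{proof}

The equality case of Lemma \ref{key} tells us which digraphs are the worst.

\begin{theorem}\label{sharp}
For every positive probability vector $\pi$,
\[
\inf\{\theta^*(G):\ G\text{ is weighted, satisfies (A1), and }\pi L=0\}=\Theta(\pi).
\]
The infimum of $\theta^*(G)$ over all weighted digraphs on $N$ nodes satisfying (A1) is $\theta_N$. In particular, if $a\sigma^2>\theta_N$, mean square consensus fails on some strongly connected weighted digraph with $N$ nodes and homogeneous noises.
\end{theorem}

\begin{proof}
For $N=2$ we have $\cM_\ep=(\ep-1)(a_{12}+a_{21})$, and all the thresholds equal $2$. Let $N\ge3$, so that $\Theta(\pi)<2$ by (\ref{range}). Fix $\theta\in(\Theta(\pi),2)$, and take $\ep$, $\eta$ and $F$ from Lemma \ref{key}. Now $\eta<0$. Consider the star centered at node $1$, a node of least mass, with weights
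\[
a_{1k}=\delta^k/\pi_1,\qquad a_{k1}=\delta^k/\pi_k,\qquad k=2,\dots,N.
\]
It is strongly connected and $\pi L=0$. Given a cut $S$, let $m$ be the smallest node separated from $1$. The numbers $h_i(S)$ do not depend on $\delta$, so Lemma \ref{key}(i) gives
\[
\cV_\ep F(S)=\sum_{k}\Delta_S(1,k)\,\delta^k\big(h_1(S)+h_k(S)\big)=\delta^m\big(-\eta+O(\delta)\big).
\]
For small $\delta$ this is positive on all cuts, and $\theta^*(G)\le\theta$ by Lemma \ref{test}. Together with Theorem \ref{main}, this proves the first claim.

Next take $\pi_k$ proportional to $R^k$ and let $R\to\infty$. Then all $r_k\to0$. For each $\theta\in(\theta_N,2)$ we get $g_\pi(\theta)\to(\theta/2)^N<\theta-1$. Hence $\Theta(\pi)\to\theta_N$, which proves the second claim. The last claim follows from Lemma \ref{crit}.
\end{proof}

\begin{remark}\label{rem}
Let $G$ be unweighted with $\sigma_{ij}=\sigma$. The bound in \cite[Theorem 3.1]{NL} starts from a decomposition $P_t:=e^{-tL}=1_N\pi+\Phi_2e^{t\tilde L}\Psi_2$ with $\tilde L$ Hurwitz. If $\phi_i$ are the rows of $\Phi_2$ and $e_i$ are the unit vectors, it reads
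\[
\frac1{\bar a\sigma^2}=\sum_{i,j}a_{ij}|\phi_i-\phi_j|^2\int_0^\infty|e^{t\tilde L}\Psi_2e_i|^2dt
\ge\sum_{i,j}a_{ij}\int_0^\infty\big(P_t(i,i)-P_t(j,i)\big)^2dt,
\]
where we used the Cauchy--Schwarz inequality. With $d_i=\sum_ja_{ij}$, we have $P_t(i,i)\ge1-d_it$ and $P_t(j,i)\le t$ for $j\ne i$. The right side is thus at least $\sum_id_i/(3d_i+3)\ge(N-1)/6$. So $\bar a\sigma^2\le6/(N-1)$, whereas $\Theta(\pi)>1$.

For strongly connected digraphs, the usual Lyapunov function $\sum_i\pi_i(x_i-\pi x)^2$ gives the condition $a\sigma^2<1/(1-\min_i\pi_i)$. For fixed $N$, this bound can be arbitrarily close to $1$, while $\Theta(\pi)$ is never below $\theta_N$.
\end{remark}

The stars of Theorem \ref{sharp} use weights on many different scales. An unweighted digraph needs many nodes to produce each scale, and this changes the worst case.

\begin{theorem}\label{unw}
Let $\theta_N^{\rm u}$ be the minimum of $\theta^*(G)$ over unweighted digraphs on $N$ nodes satisfying (A1).

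(i) For all $N\ge2$, we have $\theta_N^{\rm u}-1\ge\frac1{24}N^{-6}\,4^{-\sqrt{N\log_2N}}$.

(ii) There is an absolute constant $c>0$ such that $\theta_N^{\rm u}-1\le e^{-c\sqrt{N\log N}}$ for all large $N$.
\end{theorem}

\begin{proof}
\emph{Part (i).} Let $o$ be a root. Replace the zero weights $a_{oj}$, $j\ne o$, by some $\delta\in(0,1)$. By continuity of $\theta^*$, it suffices to prove the bound for this strongly connected digraph. All its weights are at most $1$, and those outside row $o$ are $0$ or $1$. Since $\sum_l\pi_la_{lj}=\pi_j\sum_ka_{jk}$,
\begin{equation}\label{ratio}
a_{ij}=1\quad\Longrightarrow\quad\pi_i\le N\pi_j.
\end{equation}

We first show that the masses of all cuts are well approximated by a small set of numbers. Let $m=\lceil\sqrt{N/\log_2N}\rceil$. For $\mu\in\{\pi_1,\dots,\pi_N\}$, join $i$ and $j$ by an undirected edge if $\max\{\pi_ia_{ij},\pi_ja_{ji}\}>N^2\mu$. Call the resulting components \emph{$\mu$-blocks}, and call a block \emph{large} if it has more than $m$ nodes. Let $Z_\mu$ be the set of masses of unions of large $\mu$-blocks, including the empty union. Then $|Z_\mu|\le2^{N/m}$. Consider the numbers
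\[
y=z+l\mu/2,\qquad \mu\in\{\pi_1,\dots,\pi_N\},\quad z\in Z_\mu,\quad l=0,1,\dots,2N^{m+2}.
\]
Let $\cY$ consist of those that lie in $(0,1)$, together with their reflections $1-y$. Then $|\cY|\le6\cdot2^{N/m}N^{m+3}$.

Let $S$ be a cut with $o\notin S$. Choose $i^*\in S$ of largest mass among the nodes of $S$ with $q_i(S)>0$, and put $\mu=\pi_{i^*}$. Then $q_{i^*}(S)\ge1$ and $c(S)\le N^2\mu$. By (\ref{flow}), $S$ is a union of $\mu$-blocks.

Suppose that $i$ lies in a block $B\subseteq S$ that is not large. Follow a simple path of arcs from $i$ to $o$; all these arcs have weight $1$. After at most $m-1$ steps, the path is at a node $i'\in B$ from which it leaves $B$. Then $\pi_{i'}\le N^2\mu$, and (\ref{ratio}) gives $\pi_i\le N^{m+1}\mu$. Consequently $z\le\pi(S)\le z+N^{m+2}\mu$ for some $z\in Z_\mu$. Since $\mu\le\pi(S)<1$, there is $y_0\in\cY$ with
\begin{equation}\label{kink}
\pi(S)-\mu/2<y_0\le\pi(S).
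\end{equation}

Now define
\[
\psi(v)=\sum_{y\in\cY}\big(\min\{v,y\}-vy\big),\qquad F(S)=\psi(\pi(S)).
\]
The function $\psi$ is concave, positive on $(0,1)$, and zero at $0$ and $1$. It satisfies $\psi(v)=\psi(1-v)$ and $\psi(v)\le|\cY|v$. For the cut $S$ above, let $\beta$ be the right derivative of $\psi$ at $\pi(S)$. Concavity gives, for every $i$,
\[
F(S^i)-F(S)\le\beta\big(\pi(S^i)-\pi(S)\big).
\]
For $i=i^*$ the mass decreases by $\mu$. By (\ref{kink}), the summand $y_0$ then improves this inequality by at least $\mu/2$. Also $\sum_iq_i(S)(\pi(S^i)-\pi(S))=0$ by (\ref{flow}). Hence
\[
\cV_\ep F(S)\le-\frac\mu2+2\ep|\cY|\,c(S)\le\mu\Big(2\ep N^2|\cY|-\frac12\Big).
\]
Since $\cV_\ep F(S)=\cV_\ep F(\cN\setminus S)$, the cuts containing $o$ are covered as well. Lemma \ref{test} yields
\[
\theta^*-1\ge\frac1{4N^2|\cY|}\ge\frac{1}{24\cdot2^{N/m}N^{m+5}}.
\]
Both $2^{N/m}$ and $N^{m-1}$ are at most $2^{\sqrt{N\log_2N}}$, which proves (i).

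\medskip
\emph{Part (ii).} We construct a digraph for which the quantity $H$ in (\ref{diag}) is large.

\emph{Step 1: the digraph.} Let $n\ge10$ and $w=\lfloor\frac12\log_2n\rfloor$. A \emph{ladder of height $m\ge1$ from $z$ to $z'$} is built as follows. Write $m=m_1+\dots+m_l$ with integers $1\le m_s\le w$ and $l=\lceil m/w\rceil$. Add new nodes $v_1,\dots,v_l$ and $2^w-1$ new relay nodes. Add the arcs $z\to v_1\to\dots\to v_l\to z'$, arcs from each $v_s$ to $2^{m_s}-1$ of the relays, and an arc from each relay to $z$.

A walk at $v_1$ leaves the ladder at $z'$ with probability $2^{-m}$, and at $z$ otherwise. It reaches $v_s$ with probability at most $2^{1-s}$ and stays there for a mean time at most $1/2$. It also visits at most one relay. So its mean time in the ladder is at most $2$. Conditionally on leaving at $z'$, the mean time is at most $m$.

Take nodes $o,z_0,\dots,z_n$ and the arc $o\to z_0$. For $1\le k\le n$, add a ladder of height $k$ from $o$ to $z_k$. For $0\le k<n$, add a ladder of height $n+8k$ from $z_k$ to $o$. The new nodes of this last ladder, together with $z_k$, form \emph{trap $k$}. Trap $n$ is the single node $z_n$, which is absorbing and is a root. The number of nodes is at most
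\[
n+2+2n(9n/w+2^w)=O(n^2/\log n).
\]
For large $N$ we can therefore choose $n\ge c_0\sqrt{N\log N}$, with an absolute $c_0>0$, so that there are at most $N$ nodes. We reach exactly $N$ by adding nodes that have a single arc, to $o$. The walks below never visit them.

\emph{Step 2: two estimates for one walk.} Put $T_k=2^{n+8k}$ and let $k<n$. Let $\tau$ be the time that a walk from $z_k$ takes to reach $o$. The part of $\tau$ spent at $z_k$ is exponential with mean $T_k$, and $E\tau\le3T_k$ by Wald's identity. Hence
\begin{equation}\label{stay}
P(T_k/4\le\tau\le16T_k)\ge1-\tfrac14-\tfrac3{16}>\tfrac12.
\end{equation}

For a walk from $o$, let $\alpha$ be the hitting time of $\{z_k,\dots,z_n\}$, and let $z_J$ be the node that is hit. Split the path into independent trials. Each trial starts at $o$ and ends at the next return to $o$ or at time $\alpha$. It ends at a given $z_j$, $j\ge k$, with probability $2^{-j}/(n+1)$. Its mean duration is at most
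\[
\frac1{n+1}\Big(1+2n+3\sum_{i<k}2^{-i}T_i\Big).
\]
So $P(J=j)\ge2^{k-j-1}$, and the mean number of trials is at most $(n+1)2^k$. The total duration of the trials before the last is independent of $J$. Given $J$, the last trial has mean duration at most $1+n$. By Wald's identity and $n\ge10$,
\[
E[\alpha\mid J=j]\le2^k\Big(1+2n+3\sum_{i<k}2^{-i}T_i\Big)+1+n
\le2^k(3n+2)+\frac{3T_k}{127}\le\frac{T_k}{16}.
\]
Markov's inequality now gives
\begin{equation}\label{travel}
P(J=j,\ \alpha\le T_k/8)\ge2^{k-j-2},\qquad k<j\le n.
\end{equation}

\emph{Step 3: two walks.} Run independent walks $X^0$ from $z_0$ and $X^1$ from $o$, without killing, and read superscripts modulo $2$. Fix a sequence $\mathbf k$ of integers $0=k_0<k_1<\dots<k_l=n$. For $0\le i<l$, define two stages:
\begin{itemize}
\item[(S$_i$)] $X^i$ starts at $z_{k_i}$ and first reaches $o$ after a time in $[T_{k_i}/4,\,16T_{k_i}]$.
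\item[(R$_i$)] $X^{i+1}$ starts at $o$ and first hits $\{z_j:j\ge k_i\}$ at $z_{k_{i+1}}$, within time $T_{k_i}/8$.
\end{itemize}
Let $A_{\mathbf k}$ be the event that, from time $0$ on, $X^0$ performs (S$_0$), (R$_1$), (S$_2$), \dots\ consecutively, and $X^1$ performs (R$_0$), (S$_1$), (R$_2$), \dots\ consecutively. The strong Markov property, (\ref{stay}) and (\ref{travel}) give
\[
P(A_{\mathbf k})\ge\prod_{i=0}^{l-1}2^{k_i-k_{i+1}-3}=8^{-l}2^{-n}.
\]
These events are disjoint, because the paths determine $k_1,k_2,\dots$ in turn.

On $A_{\mathbf k}$, let $t_i$ and $t_i'$ be the times at which (R$_i$) and (S$_i$) end, and put $t'_{-1}=0$. Before (R$_i$), the walk $X^{i+1}$ has performed exactly one stage of each index less than $i$. Hence
\[
t'_{i-1}\le t_i\le\frac{T_{k_i}}8+16\sum_{k<k_i}T_k\le\Big(\frac18+\frac{16}{255}\Big)T_{k_i}<\frac{T_{k_i}}4\le t_i'.
\]
It follows that $X^i$ is in trap $k_i$ throughout $[t'_{i-1},t'_i)$. During this interval, $X^{i+1}$ performs (R$_i$) and then stays in trap $k_{i+1}$, so it avoids trap $k_i$. The walks therefore do not meet up to time $t'_{l-1}$.

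At that time one walk is at $o$ and the other is at $z_n$. The first then spends an expected time $2^n$ at $o$ before it reaches $z_n$. Summing over all sequences $\mathbf k$, we find from (\ref{diag}) that
\[
\rho(K)\ge H(o,z_0)\ge\sum_{l=1}^n\binom{n-1}{l-1}8^{-l}=\frac18\Big(\frac98\Big)^{n-1}.
\]
Since $n\ge c_0\sqrt{N\log N}$, this proves (ii).
\end{proof}

\section{Networks with Switching Topology}

The function $F$ of Lemma \ref{key} depends on the digraph only through $\pi$. It can therefore serve a whole family of digraphs at once. We use the following assumptions.

\medskip
(\textbf{A2}). There are $T,\kappa>0$ such that, for every $t\ge0$, the arcs $i\to j$ with $\int_t^{t+T}a_{ij}(s)\,ds\ge\kappa$ form a digraph that contains a spanning tree.

(\textbf{A3}). There is a positive probability vector $\pi$ with $\pi L(t)=0$ for all $t$.
\medskip

Assumption (A2) covers uniformly jointly connected switching among unweighted digraphs with a positive dwell time, as in \cite{NL}, but it does not require a dwell time. Balanced digraphs satisfy (A3) with uniform $\pi$.

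\begin{theorem}\label{switch}
Under (A2) and (A3), if $0<a\sigma^2<\Theta(\pi)$, then protocol (\ref{prot}) achieves exponential consensus, and $Ex^*=\pi x(0)$. For no positive $\pi$ can $\Theta(\pi)$ be replaced by a larger constant valid for all weighted topologies satisfying (A2) and (A3).
\end{theorem}

\begin{proof}
Let $\theta=\max\{1,a\sigma^2\}$, and take $\ep$, $\eta>0$ and $F$ from Lemma \ref{key}. Let the row vector $p(t)$, indexed by the cuts, solve $\dot p=a\,p\,\cV_\ep(t)$. As initial value, take $p_S(0)=\frac12\max_{i,j}D_{ij}(0)$ if $S$ is a singleton, and $p_S(0)=0$ otherwise. Then $p(t)\ge0$. By (\ref{dual}), $\hat D=\sum_Sp_S\Delta_S$ solves $\dot{\hat D}=a\cM_\ep(t)\hat D$, and $\hat D(0)\ge D(0)$. Hence
\begin{equation}\label{dom}
D_{ij}(t)\le\sum_Sp_S(t).
\end{equation}

Put $U(t)=\sum_Sp_S(t)F(S)$, and let $c_t(S)$ be the flow (\ref{flow}) at time $t$. Lemma \ref{key}(ii) gives
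\[
\dot U(t)\le-a\eta\sum_Sp_S(t)c_t(S)\le0\quad\text{a.e.}
\]
With $\beta=a\sup_t\sum_{i,j}a_{ij}(t)$, we have $\dot p_S\ge-\beta p_S$. So $p_S(s)\ge e^{-\beta T}p_S(t)$ for $s\in[t,t+T]$. The tree in (A2) crosses every cut in at least one direction, so (\ref{flow}) gives $\int_t^{t+T}c_s(S)\,ds\ge\kappa\min_i\pi_i$. Since $F\le1$,
\[
U(t+T)\le\big(1-a\eta\kappa e^{-\beta T}\min_i\pi_i\big)U(t).
\]
Thus $U$ decays exponentially. As $F$ is positive on all cuts, so does $D$, by (\ref{dom}). Lemma \ref{conv} gives the first claim. The second follows from Theorem \ref{sharp} and Lemma \ref{crit}, because a fixed topology is a special case.
\end{proof}

\begin{remark}
For balanced digraphs, $\Theta(\pi)=N/(N-1)$ and $Ex^*$ is the average of the initial states. In this case Theorem \ref{switch} recovers \cite[Theorem 4.1]{NL}, with exponential convergence.
\end{remark}

\section{Examples}

\textbf{Example 5.1} Let $N=3$, $a_{12}=u>0$ and $a_{13}=a_{21}=1$, with all other weights zero. Agent $3$ is then a leader. In the coordinates $(D_{12},D_{13},D_{23})$,
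\[
\cM_\ep=\begin{pmatrix}
-(u+2)+\ep(u+1)&\ep&1\\
\ep u&-(u+1)+\ep&u\\
\ep&1&-1
\end{pmatrix}.
\]
This matrix is singular exactly when $(u+2)(1-\ep)^2=2u\ep(1+\ep)$. By the Perron--Frobenius theorem, the smallest positive root is $\theta^*(G)-1$. For $u=1$ the digraph is unweighted, and $\theta^*(G)=5-\sqrt{13}\approx1.394$. This is below the balanced value $3/2$. As $u\to\infty$, $\theta^*(G)$ tends to $\sqrt5-1=\theta_3$.

\medskip
\textbf{Example 5.2} For the four-agent network of \cite[Example 5.1]{NL}, the reported data are $\pi=(\frac12,\frac14,\frac14,0)$ and $\sigma=1$. After sorting, $(r_1,\dots,r_4)=(0,0,1,1)$, so $g_\pi(\theta)=\theta^2/(4-\theta)^2$. The equation $g_\pi(\theta)=\theta-1$ becomes $(\theta-2)(\theta^2-8\theta+8)=0$. Theorem \ref{main} thus gives exponential consensus for $0<a<4-2\sqrt2\approx1.172$. The same range holds on every digraph that satisfies (A1) and has this $\pi$ and this noise level.

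\section{Conclusion}

For weighted digraphs with a spanning tree, we have found the exact worst-case gain threshold for mean square consensus, both for each positive invariant vector and for each number of agents. The first of these thresholds also applies to uniformly jointly connected switching digraphs with a common positive invariant vector. For unweighted digraphs, the worst-case margin has been determined up to a constant factor in the exponent, and the value of this constant remains open. Our sharpness statements concern mean square consensus only. Strong consensus can persist at larger gains \cite{LWZ}, and we have not determined its worst-case threshold.

\end{document}
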